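# When does ambiguity aversion simplify pessimistic interdiction? Sharp approximation thresholds under Wasserstein uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the pessimistic interdiction model of Ketkov and Prokopyev, in which the leader minimizes the worst-case conditional value-at-risk (CVaR) over a Wasserstein ball and over all feasible decisions of the follower. The model is $\Sigma_2^p$-hard. We ask whether the ball makes it harder or easier to approximate with a mixed-integer linear programming (MILP) solver. For profits supported on $[a,1]^n$, we determine the optimal ratio for every confidence level $\alpha_l$, every normalized radius and every $\ell_p$ transport norm. Without ambiguity and with $a=0$, no method improves on the ratio $1/(1-\alpha_l)$ of the sample mean, unless the polynomial hierarchy collapses. Any fixed $\ell_\infty$ radius removes this barrier: one polynomial-size MILP then achieves any fixed relative accuracy. We determine the exponent in its number of scenarios up to an absolute constant, and the same bounds apply to Benders decomposition. For finite $p$, ambiguity instead creates hardness, and the optimal ratio is obtained by ignoring the data. Finally, the semi-pessimistic model admits no constant ratio even under $\ell_\infty$ ambiguity.

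**Keywords:** Interdiction; Distributionally robust optimization; Wasserstein distance; Benders decomposition; Hardness of approximation

## 1. Introduction

Interdiction models describe a *leader* who damages a system and a *follower* who then operates what remains. In the linear case, the leader solves

$$[\mathbf{DI}]:\quad \min_{x\in X}\ \max_{y\in Y(x)} c^\top y,$$

where $X=\{x\in\{0,1\}^m: Hx\le h\}$ and $Y(x)=\{y\in\mathbb R^n_+: Fy+Lx\le f\}$ have rational data. We assume the following.

**A1.** The set $X$ is non-empty, and $Y(x)$ is non-empty and bounded for all $x\in X$.

Ketkov and Prokopyev [1] let $c$ be random and give each player its own samples. A leader who knows nothing about the follower's samples solves their *pessimistic approximation*

$$[\mathbf{DRI\text{-}P}]:\quad \hat z_p=\min_{x\in X}\ \max_{y\in Y(x)}\ \Phi(y),\qquad \Phi(y):=\max_{\mathbb Q\in\mathcal Q}\ \mathrm{CVaR}^{\mathbb Q}_{\alpha_l}(c^\top y).$$

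Here $\mathcal Q$ is a Wasserstein ball around the leader's empirical distribution, and CVaR refers to the right tail.

The problem is shown in [1] to be $\Sigma_2^p$-hard, by a reduction with an infinite radius and an unbounded support. Exact algorithms are given there only for a leader who is ambiguity-free or risk-neutral. This suggests that ambiguity aversion adds to the computational burden. We ask whether it does: *how well can a leader equipped with an MILP solver approximate [DRI-P], and how does the answer depend on the ball?*

### 1.1. Related literature

**Complexity of robust and bilevel models.** Buchheim et al. [2] prove $\Sigma_2^p$-hardness when the follower's objective is subject to interval uncertainty. Broader classifications of exact bilevel and robust problems appear in [3, 4]. Jackiewicz et al. [5] study the approximability of single-level combinatorial problems that *minimize* a Wasserstein worst-case CVaR.

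**Convex maximization.** For fixed $x$, [DRI-P] maximizes a convex function and is a distributionally favorable problem. Jiang and Xie [6] analyze the exact tractability of such problems and its dependence on the norm. Hardness of approximation for quadratic and norm maximization over polytopes goes back to [7, 8].

**Sparsification.** Replacing a point of the simplex by a small random sample is Maurey's empirical method, used algorithmically in [9, 10]. The closest result is that of Cheng et al. [11], who give additive approximation schemes for Lipschitz, noise-stable functions over the simplex. When the radius is zero and $a>0$, the existence of our scheme is a short step from their argument. The additional work here is to control the relative error uniformly over a Wasserstein ball, with an optimal exponent.

### 1.2. Our approach and contributions

Let the support be $[a,1]^n$, and let the ball have radius $\varepsilon$ in the $\ell_p$ transport norm. Put

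$$\beta:=1-\alpha_l,\qquad \tau:=\frac{\varepsilon}{\beta\,n^{1/p}}.$$

The *normalized radius* $\tau$ is the amount by which the transport budget can raise all profits in the tail at once. Table 1 states our main result.

| Ambiguity | $a=0$ | $a>0$ |
|---|---|---|
| $\tau=0$ | $1/\beta$ | $1$ |
| $0<\tau<1-a$, $\ p=\infty$ | $1$ | $1$ |
| $0<\tau<1-a$, $\ p<\infty$ | $1/\tau$ | $1/(a+\tau)$ |
| $\tau\ge 1-a$ | $1$ | $1$ |

*Table 1. Infimum of the ratios attainable for [DRI-P] in polynomial time with an MILP oracle.*

Thus $\ell_\infty$ ambiguity removes hardness of approximation, whereas every other $\ell_p$ norm can create it. We also obtain the following results.

- For $p=\infty$, relative accuracy $\delta$ is reached with $n^{O(\beta\ln(2e/\beta)/(\varepsilon\delta^2))}$ scenarios or Benders cuts, whatever the sample size. The exponent is optimal up to an absolute constant for $\beta,\tau\le1/2$ and small $\delta$.
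- The scheme is polynomial whenever the $\ell_\infty$ ball contains a product distribution with bounded marginal densities. It is also polynomial in the experimental setting of [1], with risk and ambiguity aversion present together.
- The exact problem is $\Sigma_2^p$-hard on a box, so the unbounded support in [1, Theorem 3] is not needed.
- The semi-pessimistic model of [1] admits no constant ratio. This separates the two $\Sigma_2^p$-hard models of that paper.

The results are theoretical. The constants in our exponents are large, and we report no experiments.

Section 2 gives the setup. Sections 3 and 4 prove the upper and lower bounds, Section 5 treats the semi-pessimistic model, and Section 6 concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_T$ is the indicator vector of $T$. Minima of vectors are componentwise.

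## 2. Model setup and assumptions

**A2.** The support is $S=[a,1]^n$ with $0\le a<1$, and $\beta\in(0,1]$. The leader holds rational samples $c^{(1)},\dots,c^{(k)}\in S$. The set $\mathcal Q$ consists of the distributions on $S$ within type-1 Wasserstein distance $\varepsilon$ of their empirical distribution.

Let $\psi(x):=\max_{y\in Y(x)}\Phi(y)$. A ratio $\rho$ is *attainable* if some polynomial-time algorithm, which may call an exact MILP solver at unit cost, always returns $x\in X$ with $\psi(x)\le\rho\hat z_p$. This includes polynomial-size reformulations and decomposition methods with polynomially many polynomial-size subproblems.

**Theorem 1.** *Fix $p\in[1,\infty]$ and rational $a,\beta,\tau$. If $\Sigma_2^p\ne\mathrm P^{\mathrm{NP}}$, then the infimum of the attainable ratios for [DRI-P] is given by Table 1.*

The proof is completed in Section 4. We begin with a standard finite description of $\Phi$, in the spirit of [12]. Define

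$$\Gamma:=\Big\{\gamma\in\mathbb R^k:\ 0\le\gamma_j\le\tfrac1{\beta k},\ \textstyle\sum_j\gamma_j=1\Big\},$$

$$K:=\Big\{\textstyle\sum_j\gamma_jd^{(j)}:\ \gamma\in\Gamma,\ d^{(j)}\in S,\ \sum_j\gamma_j\|d^{(j)}-c^{(j)}\|_p\le\varepsilon/\beta\Big\}.$$

**Lemma 1.** *For all $y\in\mathbb R^n$, we have $\Phi(y)=\max_{v\in K}v^\top y$.*

*Proof.* The CVaR under $\mathbb Q$ is the largest expectation under a probability measure $\mathbb Q'\le\mathbb Q/\beta$. Given $(\gamma,d)$ as in $K$, move mass $\beta\gamma_j$ from $c^{(j)}$ to $d^{(j)}$. The resulting $\mathbb Q$ lies in $\mathcal Q$, and $\mathbb Q'$ may put mass $\gamma_j$ on $d^{(j)}$.

Conversely, an optimal coupling writes $\mathbb Q\in\mathcal Q$ as $\frac1k\sum_j\mathbb Q_j$ with $\frac1k\sum_j\int\|c-c^{(j)}\|_p\,d\mathbb Q_j\le\varepsilon$. Let $g=d\mathbb Q'/d\mathbb Q\le1/\beta$. Put $\gamma_j=\frac1k\int g\,d\mathbb Q_j$, and let $d^{(j)}$ be the barycenter of $g\,\mathbb Q_j$, or $c^{(j)}$ if $\gamma_j=0$. By Jensen's inequality, the mean $\sum_j\gamma_jd^{(j)}$ of $\mathbb Q'$ lies in $K$. ∎

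The reformulation in [1, Theorem 4] places the norm outside the sum over samples. It agrees with $K$ for $p=1$, but can describe a larger set for $p=\infty$. We work with the Wasserstein ball itself.

Write $c^{(j)}[s]:=\min\{c^{(j)}+s\mathbf 1,\mathbf 1\}$ and $\theta:=\min\{1,a+\tau\}$. Let $\bar c$ be the sample mean, and let $\Phi_0$ denote $\Phi$ at radius zero. For $y\ge0$, Lemma 1 gives

$$\theta\,\mathbf 1^\top y\le\Phi(y)\le\mathbf 1^\top y,\qquad \bar c^\top y\le\Phi_0(y)\le\bar c^\top y/\beta, \tag{2.1}$$

$$\Phi_0(y)\le\Phi(y)\le\Phi_0(y)+(\varepsilon/\beta)\,\mathbf 1^\top y. \tag{2.2}$$

The first inequality in (2.1) uses $d^{(j)}=c^{(j)}[\tau]$. The same choice shows that

$$\Phi(y)=\Phi_0(y)+\tau\mathbf 1^\top y\quad\text{if }p=\infty\text{ and }c^{(j)}\le(1-\tau)\mathbf 1\text{ for all }j. \tag{2.3}$$

**Example 1.** Let $a=0$ and $0<\tau<1$, and let $\beta n$ and $\tau n$ be integers. If the samples are the $n$ unit vectors, then $\Phi_0(y)$ is the mean of the $\beta n$ largest coordinates of $y$. With an $\ell_\infty$ ball, $\Phi(y)$ lies between $\tau\mathbf 1^\top y$ and $(\tau+\frac1{\beta n})\mathbf 1^\top y$, so it is almost linear.

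In contrast, the single sample $0$ gives $\Phi_0=0$. An $\ell_1$ ball turns this linear function into the sum of the $\tau n$ largest coordinates. □

## 3. Approximation scheme

In this section $p\in\{1,\infty\}$, $\theta>0$ and $\delta\in(0,1)$. If $\varepsilon=0$, the norm is irrelevant and we take $p=\infty$.

### 3.1. Problem formulation and solution approach

For $p=1$, a *scenario* is any element of $K$. For $p=\infty$, a scenario is a vector

$$v=\textstyle\sum_j\gamma_jc^{(j)}[s_j],\qquad\gamma\in\Gamma,\quad s\in[0,1]^k,\quad\sum_j\gamma_js_j\le\tau. \tag{3.1}$$

These vectors lie in $K$. Every element of $K$ is dominated by one of them, as is seen by taking $s_j=\|d^{(j)}-c^{(j)}\|_\infty$.

Maximization over $K$ is a linear program in the variables $\gamma_j$ and $\gamma_jd^{(j)}$. Hence, for rational $y\ge0$, we can compute in polynomial time a scenario $v(y)$ with $v(y)^\top y=\Phi(y)$.

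For a finite set $V$ of scenarios, define the master problem

$$[\mathbf{MP}(V)]:\quad z(V):=\min_{x\in X}\ \max_{v\in V}\ \max_{y\in Y(x)}v^\top y\ \le\ \hat z_p.$$

By duality,

$$z(V)=\min\big\{z:\ x\in X,\ \ z\ge\pi_v^\top(f-Lx),\ \ F^\top\pi_v\ge v,\ \ \pi_v\ge0\ \ \forall v\in V\big\}.$$

Each $\pi_v$ can be chosen as a vertex of its dual polyhedron, so Cramer's rule bounds it by a number of polynomial encoding length. Linearizing its products with $x$ yields an MILP of size polynomial in the input and in the encoding of $V$.

Set

$$\omega:=\begin{cases}\ln(2e/\beta)/\theta,&p=\infty,\\[2pt] \ln(2e/\beta)/\theta+6\varepsilon^2/(\beta\theta)^2,&p=1,\end{cases}\qquad\lambda:=\frac{384\,\omega}{\delta^2},\qquad R:=\lfloor2\lambda\rfloor.$$

Let $\mathcal N:=\{N\in\mathbb Z^n_+:\mathbf 1^\top N\le R\}$. Then

$$|\mathcal N|=\tbinom{n+R}{R}\le\min\{(n+1)^R,(R+1)^n\}. \tag{3.2}$$

The key fact is that one sparse vector can replace $y$ for all scenarios simultaneously.

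**Lemma 2.** *For every $y\ge0$ with $\mathbf 1^\top y=1$, there is $N\in\mathcal N$ such that*

$$|v^\top(N/\lambda-y)|\le\tfrac\delta4\,\Phi(y)\quad\text{for every scenario }v.$$

*Proof.* Put $\eta=\delta/8$, so that $\lambda=6\omega/\eta^2$. Take a Poisson point process on $[n]\times[0,1]$ with intensity $\lambda y_i$ on $\{i\}\times[0,1]$. Let $N_i$ count the points on this segment, and put $\hat y=N/\lambda$. For each sample $j$, define

$$Z_j:=\max_{s\in[0,1]}\Big(\big|c^{(j)}[s]^\top(\hat y-y)\big|-\eta\,c^{(j)}[s]^\top y\Big)^+.$$

*One sample and all shifts.* Let $P_s$ count the points $(i,u)$ with $u\le c_i^{(j)}[s]$. Its mean is $m_s=\lambda\,c^{(j)}[s]^\top y$, and $\mathbb E[P_s\mid N]=\lambda\,c^{(j)}[s]^\top\hat y$. Jensen's inequality gives

$$\lambda Z_j\le\mathbb E[M_j\mid N],\qquad M_j:=\sup_s\big(|P_s-m_s|-\eta m_s\big)^+.$$

The counted regions are nested in $s$. Thus $(P_s)_s$ has the law of $(\Pi(m_s))_s$, where $\Pi$ is a unit-rate Poisson process. Since $e^{t}-1-t\le t^2$ for $|t|\le1$, both processes $\exp(\pm\eta(\Pi(t)-t)-\eta^2t)$ are nonnegative supermartingales starting at $1$. Ville's maximal inequality yields

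$$\Pr(M_j>z)\le2e^{-\eta z}\qquad(z\ge0).$$

For $z_0=\ln(2/\beta)/(\eta\lambda)$, a second use of Jensen's inequality gives

$$\mathbb E(Z_j-z_0)^+\le\lambda^{-1}\,\mathbb E(M_j-\lambda z_0)^+\le\beta/(\eta\lambda).$$

*All tail weights.* Every $\gamma\in\Gamma$ satisfies

$$\sum_j\gamma_jZ_j\le W:=z_0+\frac1{\beta k}\sum_j(Z_j-z_0)^+,\qquad\text{and}\qquad\mathbb EW\le\frac{\ln(2e/\beta)}{\eta\lambda}\le\frac{\eta\theta}6.$$

For $p=\infty$, it follows from (3.1) that every scenario satisfies

$$|v^\top(\hat y-y)|\le\eta\,v^\top y+W\le\eta\Phi(y)+W.$$

For $p=1$, write $v=v^0+g$ with $v^0=\sum_j\gamma_jc^{(j)}\in K$ and $\|g\|_2\le\|g\|_1\le\varepsilon/\beta$. The preceding bound applies to $v^0$, and $g$ adds at most $(\varepsilon/\beta)\|\hat y-y\|_2$. Since $\mathbb E\|\hat y-y\|_2^2=1/\lambda$, this term has mean at most $\varepsilon/(\beta\sqrt\lambda)\le\eta\theta/6$.

*Choice of $N$.* In both cases the error is at most $\eta\Phi(y)+W'$, where $W'\ge0$ does not depend on $v$ and $\mathbb EW'\le\eta\theta/3$. Markov's inequality gives $\Pr(W'>\eta\theta)\le1/3$ and $\Pr(\mathbf 1^\top N>2\lambda)\le1/2$. Some outcome avoids both events. As $\theta\le\Phi(y)$ by (2.1), its error is at most $2\eta\Phi(y)$. ∎

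**Theorem 2.** *Let $V=\{v(N):N\in\mathcal N\}$. Every optimal solution $x$ of $[\mathbf{MP}(V)]$ satisfies*

$$(1-\delta)\,\psi(x)\le z(V)\le\hat z_p.$$

*Proof.* For $y$ and $N$ as in Lemma 2,

$$v(N)^\top y\ \ge\ v(N)^\top N/\lambda-\tfrac\delta4\Phi(y)\ \ge\ v(y)^\top N/\lambda-\tfrac\delta4\Phi(y)\ \ge\ (1-\tfrac\delta2)\Phi(y).$$

By homogeneity, $\max_{v\in V}v^\top y\ge(1-\delta)\Phi(y)$ for all $y\ge0$. It remains to maximize over $Y(x)$. ∎

The set $V$ does not depend on $X$ or $Y(\cdot)$, so one list of scenarios serves all interdiction problems with the same data.

**Corollary 1.** *For fixed $\delta$, a single MILP, constructible in polynomial time, attains the ratio $1/(1-\delta)$ in each of the following cases:*

1. *$p=\infty$ and $\varepsilon$ is bounded away from zero, with $a$ and $\beta$ arbitrary;*
2. *$p=\infty$ and $\mathcal Q$ contains a distribution with Lebesgue density at most $D^n$, for a fixed $D\ge1$;*
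3. *$a$ and $\beta$ are bounded away from zero, and either $p=\infty$, or $p=1$ and $\varepsilon$ is bounded.*

*Proof.* In case 3, $\omega$ is bounded and (3.2) applies. Now let $p=\infty$. If $\tau\ge1$, the single scenario $\mathbf 1$ is exact by (2.1). Otherwise, for $\varepsilon>0$,

$$\omega\le\beta\ln(2e/\beta)/\varepsilon\le2/\varepsilon,$$

which proves case 1.

In case 2, the given distribution has mass at most $k(2Ds)^n$ within distance $s$ of the samples. With $s_0=k^{-1/n}/(2D)$, we obtain

$$\varepsilon\ge\int_0^{s_0}\big(1-(s/s_0)^n\big)\,ds\ge\frac{k^{-1/n}}{4D}.$$

Hence $R+1\le Ak^{1/n}$ with $A=6145D/\delta^2$. If $k<2^n$, then $|\mathcal N|\le(n+1)^{2A}$. If $k\ge2^n$, then $|\mathcal N|\le(R+1)^n\le kA^n\le k^{1+\log_2A}$. ∎

Case 2 has a statistical interpretation. Suppose that the true profits are independent with densities at most $D$. Then any $\ell_\infty$ ball that contains the true distribution, as Assumption A4 of [1] requires with high probability, also makes the scheme polynomial. Case 3 covers the experiments in [1], where $a=0.01$ and $p=1$.

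### 3.2. Benders decomposition-based algorithm

The list $V$ need not be enumerated. Start from $V=\emptyset$, with $z(\emptyset)=0$ and any $x\in X$. In iteration $t$, solve $[\mathbf{MP}(V)]$ to obtain $x_t$, and find a maximizer $y_t$ of $\Phi$ over $Y(x_t)$. Stop if $z(V)\ge(1-\delta)\Phi(y_t)$, and otherwise add $v(y_t)$ to $V$. For $\varepsilon=0$, this is Algorithm 1 of [1] with a relative stopping rule.

**Theorem 3.** *The algorithm adds at most $|\mathcal N|\le(n+1)^{768\omega/\delta^2}$ scenarios.*

*Proof.* An iteration that adds a scenario has $y_t\ne0$. Normalize $y_t$ and assign to it a vector $N$ from Lemma 2.

Suppose that two such iterations $s<t$ receive the same $N$, and call their normalized vectors $y$ and $y'$. With $\eta=\delta/4$, every scenario satisfies

$$|v^\top(y-y')|\le\eta\Phi(y)+\eta\Phi(y').$$

Taking $v=v(y_t)$ gives $\Phi(y)\ge\frac{1-\eta}{1+\eta}\Phi(y')$. Taking $v=v(y_s)$ then gives

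$$v(y_s)^\top y'\ge(1-\eta)\Phi(y)-\eta\Phi(y')\ge\big((1-\eta)^3-\eta\big)\Phi(y')\ge(1-\delta)\Phi(y').$$

In iteration $t$ we therefore have $z(V)\ge v(y_s)^\top y_t\ge(1-\delta)\Phi(y_t)$. The algorithm would have stopped, a contradiction. ∎

### 3.3. Optimality of the exponent

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $a=0$, $p=\infty$ and $\beta,\tau\in(0,\frac12]$. For every sufficiently small $\delta$ and all sufficiently large $n$, there is an instance with $O_{\beta,\tau,\delta}(\log n)$ samples on which*

$$z(V)\ge(1-\delta)\hat z_p\quad\text{implies}\quad|V|\ge n^{c_0\omega/\delta^2}.$$

*In particular, the algorithm of Section 3.2 adds at least this many scenarios.*

*Proof.* Let $G$ be the mean of the upper $\beta$-tail of a standard normal variable. It is continuous and positive for $\beta\in(0,\frac12]$, and $G^2\sim2\ln(1/\beta)$ as $\beta\to0$. Thus $G^2\ge c_1\ln(2e/\beta)$ for an absolute $c_1>0$.

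Put $\mu=3\tau/2$ and $\sigma=\frac12G\sqrt{\tau(1-\tau)}$. Let $r$ be the largest multiple of $25$ with $\delta\mu\sqrt r\le0.3\sigma$. As $\delta\to0$,

$$r\sim\frac{G^2(1-\tau)}{100\,\tau\delta^2}\ge\frac{c_1\omega}{200\,\delta^2}. \tag{3.3}$$

*Data.* Draw all sample entries independently, equal to $\frac12$ with probability $\tau$ and to $0$ otherwise. Standardized binomial laws converge to the normal law in type-1 Wasserstein distance, and CVaR is $1/\beta$-Lipschitz in that distance. Hence the true CVaR of a sum of $s$ entries is $\tau s/2+(1+o(1))\sigma\sqrt s$ as $s\to\infty$.

By Hoeffding's inequality and a union bound, $O_{\beta,\tau,\delta}(\log n)$ samples approximate the laws of all sums of at most $25r$ coordinates to any prescribed constant accuracy, with positive probability. For small $\delta\le0.1$, identity (2.3) therefore lets us fix data such that

$$0.9\,\sigma\sqrt{|T|}\le\Phi(\mathbf 1_T)-\mu|T|\le1.1\,\sigma\sqrt{|T|}\quad\text{whenever }|T|\in\{r/25,\ r,\ 25r\}. \tag{3.4}$$

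*Instance.* Let $X=\{x\in\{0,1\}^n:\mathbf 1^\top x\le n-r\}$ and $Y(x)=\{y:0\le y\le\mathbf 1-x\}$. By monotonicity, $\hat z_p=\min_{|T|=r}\Phi(\mathbf 1_T)$. So

$$(1-\delta)\hat z_p\ge(1-\delta)(\mu r+0.9\sigma\sqrt r)\ge\mu r+0.5\sigma\sqrt r.$$

If $z(V)\ge(1-\delta)\hat z_p$, then every $r$-set $T$ has some $v\in V$ with

$$\textstyle\sum_{i\in T}(v_i-\mu)\ge0.5\sigma\sqrt r. \tag{3.5}$$

*Counting.* Fix a scenario $v$, and let $B$ index its $25r$ largest coordinates. Applying (3.4) to $B$ shows that $v_i-\mu\le0.22\sigma/\sqrt r$ for $i\notin B$.

Suppose that $|T\cap B|\le r/25$, and extend $T\cap B$ to a set $T'\subseteq T$ of size $r/25$. By (3.4), $T'$ contributes at most $0.22\sigma\sqrt r$ to the sum in (3.5). So does $T\setminus T'$, and (3.5) fails.

Hence $v$ satisfies (3.5) for at most a fraction $2^{25r}(r/n)^{r/25}$ of the $r$-sets. For large $n$ this gives $|V|\ge n^{r/26}$, and (3.3) completes the proof. ∎

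## 4. Hardness of approximation

### 4.1. A gap problem

We use the following second-level form of the PCP theorem, which builds on work of Ko and Lin.

**Fact** (Haviv, Regev and Ta-Shma [13]). *There is $\kappa>0$ such that, given a 3-CNF formula $\varphi(\xi,\zeta)$, it is $\Sigma_2^p$-hard to distinguish between the following cases:*

- *(Yes) For some $\xi$, every $\zeta$ falsifies at least a fraction $\kappa$ of the clauses.*
- *(No) For every $\xi$, some $\zeta$ satisfies all clauses.*

Fix rationals $0<\eta<b<1$. Call $y\in[0,1]^n$ *flat* if $\sum_i(y_i-b)^+\le\eta n$, and *peaked* if at least $(b-\eta)n$ of its coordinates equal $1$.

The construction below uses repeated conditioning, as in lift-and-project methods [14], followed by a biased long code [15].

**Lemma 3.** *From $\varphi$ one can construct in polynomial time sets $X$ and $Y(x)\subseteq[0,1]^n$ satisfying A1, with $n\ge1/\eta$ and with $X$ defined by one cardinality constraint, such that:*

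- *in the Yes case, there is $x\in X$ for which all of $Y(x)$ is flat;*
- *in the No case, $Y(x)$ contains a peaked point for every $x\in X$.*

*Proof.* Let $\xi$ have $M$ components. Repeating literals if necessary, assume that each clause has three literal occurrences. List all occurrences as $\ell_1,\dots,\ell_\nu$. Fix a constant $t$ with $(1-4\kappa/27)^t\le\eta^2/4$.

*Construction.* The leader has a variable $x_\ell$ for each of the $2M$ literals of $\xi$, and the constraint $\mathbf 1^\top x\le M$. We call $\ell$ *blocked* if $x_\ell=1$. All follower variables lie in $[0,1]$.

A *history* $h$ is a sequence of at most $t$ pairs from $[\nu]\times\{0,1\}$, and it carries a variable $w_h$. A history of length less than $t$ also carries a variable $q_{h,\ell}$ for every literal $\ell$, subject to

$$\begin{aligned}
&q_{h,\ell}+q_{h,\neg\ell}=w_h&&\text{for all literals }\ell,\\
&\textstyle\sum_{\ell\in C}q_{h,\ell}\ge w_h&&\text{for all clauses }C,\\
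&q_{h,\ell}\le1-x_\ell&&\text{for all literals }\ell\text{ of }\xi,\\
&w_{h(i,1)}=q_{h,\ell_i},\quad w_{h(i,0)}=q_{h,\neg\ell_i}&&\text{for all }i\in[\nu].
\end{aligned}$$

Write $w_{I,u}$ for the variable of the full history with indices $I\in[\nu]^t$ and bits $u\in\{0,1\}^t$. Then $\sum_uw_{I,u}=w_\emptyset\le1$ for every $I$.

For $j\in[M]$, add a variable $s_j$ with $s_j\le1-x_{\xi_j}$ and $s_j\le1-x_{\neg\xi_j}$. Write $b=b_1/b_2$ with positive integers $b_1,b_2$. For each $I$ and each map $\chi:\{0,1\}^t\to[b_2]$, add an *output* variable

$$o_{I,\chi}\le\sum_{u:\ \chi(u)\le b_1}w_{I,u}+\sum_js_j.$$

Replicate all outputs equally often, until the other variables form at most a fraction $\eta/2$ of all $n$ variables. The construction has polynomial size, $n\ge1/\eta$, and $0\in Y(x)$.

*The No case.* If neither literal of some $\xi_j$ is blocked, set $s_j$ and all outputs to $1$, and everything else to $0$.

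Otherwise, the budget forces exactly one literal of each $\xi_j$ to be blocked. Make the blocked literals false and extend this to a satisfying assignment. Set $w_\emptyset=1$. Recursively, put $q_{h,\ell}=w_h$ for true literals and $q_{h,\ell}=0$ for false ones. For each $I$, exactly one $w_{I,u}$ equals $1$, so a fraction $b$ of the outputs can be set to $1$.

In both situations the point is peaked.

*The Yes case.* Block the false literals of the promised $\xi$. This forces $s=0$. Take any feasible point and a history $h$ of length less than $t$ with $w_h>0$, and put $\pi_\ell=q_{h,\ell}/w_h$. From each complementary pair, make true one literal with $\pi_\ell\ge\frac12$. This assignment extends $\xi$, so it falsifies at least a fraction $\kappa$ of the clauses.

In a falsified clause, all three values $\pi_\ell$ are at most $\frac12$, and one is at least $\frac13$. Thus $\pi_{\ell_i}^2+(1-\pi_{\ell_i})^2\le\frac59$ for at least a fraction $\kappa/3$ of the indices $i$. It follows that

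$$\frac1\nu\sum_{i=1}^\nu\big(w_{h(i,0)}^2+w_{h(i,1)}^2\big)\le\Big(1-\frac{4\kappa}{27}\Big)w_h^2.$$

This also holds if $w_h=0$. Iterating gives $\mathbb E_I\sum_uw_{I,u}^2\le\eta^2/4$ for uniform $I$.

For fixed $I$ and uniform $\chi$, the upper bound on $o_{I,\chi}$ has mean at most $b$ and variance at most $\sum_uw_{I,u}^2$. The average of $(o_{I,\chi}-b)^+$ over all outputs is therefore at most

$$\mathbb E_I\big(\textstyle\sum_uw_{I,u}^2\big)^{1/2}\le\eta/2.$$

The other variables contribute at most $\eta n/2$ to $\sum_i(y_i-b)^+$. Hence the point is flat. ∎

### 4.2. Complexity results

**Theorem 5.** *Assume $\Sigma_2^p\ne\mathrm P^{\mathrm{NP}}$, and fix the parameters in each statement below.*

1. *If $a=0$ and $\beta<1$, no ratio below $1/\beta$ is attainable for $\varepsilon=0$. The same holds for $\varepsilon=\delta_l/\sqrt k$, with any constant $\delta_l>0$ and any $p$.*
2. *If $p<\infty$ and $0<\tau<1-a$, no ratio below $1/(a+\tau)$ is attainable.*
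3. *If $p=\infty$, $\beta<1$ and $0\le\tau<1-a$, computing $\hat z_p$ is $\Sigma_2^p$-hard, and the ratio $1$ is not attainable.*

*Proof.* In each case we equip the instance of Lemma 3 with data such that $\Phi\le A$ at flat points and $\Phi\ge B>A$ at peaked points. Then $\hat z_p\le A$ in the Yes case and $\hat z_p\ge B$ in the No case.

Suppose that an algorithm attains a ratio below $B/A$ and returns $x$. Then $Y(x)$ contains a peaked point exactly in the No case. One further MILP tests this condition, so $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}$.

*Case 1.* Take $b=\beta$, and use the $n$ unit vectors as samples. Then $\Phi_0(y)=\max_{\gamma\in\Gamma}\gamma^\top y$, with $\gamma_i\le1/(\beta n)$. We may take

$$A=\beta+\eta/\beta,\qquad B=1-\eta/\beta,$$

and $B/A\to1/\beta$ as $\eta\to0$.

For $\varepsilon=\delta_l/\sqrt k$, repeat the samples equally often until $\varepsilon n/\beta\le\eta$. This needs $k=O(n^2)$ and leaves $\Phi_0$ unchanged. By (2.2), it increases $A$ by at most $\eta$.

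*Case 2.* Choose a rational $b\in(0,\tau^p]$ and use the single sample $a\mathbf 1$. Then

$$K=\{v\in S:\|v-a\mathbf 1\|_p\le\tau n^{1/p}\}.$$

Hölder's inequality gives $\mathbf 1^\top v\le(a+\tau)n$ on $K$. For flat $y$, it follows that

$$v^\top y\le b\,\mathbf 1^\top v+\eta n\le\big(b(a+\tau)+\eta\big)n=:A.$$

For peaked $y$, select $\lceil(b-\eta)n\rceil\le\tau^pn$ coordinates equal to $1$, and raise the sample to $1$ on them. This vector lies in $K$, so $\Phi(y)\ge(b-\eta)n=:B$. Now $B/A\to1/(a+\tau)$ as $\eta\to0$.

*Case 3.* Take $b=\beta$ and append follower variables $y'=\mathbf 1-y$. In dimension $2n$, use the samples $a\mathbf 1+(1-a-\tau)\mathbf 1_{\{i\}}$ for $i\in[n]$. By (2.3),

$$\Phi(y,y')=(a+\tau)n+(1-a-\tau)\max_{\gamma\in\Gamma}\gamma^\top y.$$

The estimates of Case 1 give $B>A$ for small $\eta$. ∎

The radius $\delta_l/\sqrt k$ in part 1 is the rule used in [1]. For $a=0$ and $p=\infty$, it leaves the full hardness in place, in contrast to the radii in Corollary 1(2).

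**Proof of Theorem 1.** By (2.1), solving [DI] with $c=\bar c$ attains $1/\beta$ when $\tau=0$. Solving [DI] with $c=\mathbf 1$ attains $1/\theta$ whenever $\theta>0$, which equals $1$ for $\tau\ge1-a$. The other entries equal to $1$ follow from Corollary 1, cases 1 and 3. Theorem 5 supplies the matching lower bounds. ∎

## 5. Semi-pessimistic approximation

In the model [DRI-SP] of [1], the leader knows an interval for each entry of the follower's samples. The follower maximizes its own worst-case left-tail CVaR, with confidence level $\alpha_f$ and radius $\varepsilon_f$. The leader minimizes $\Phi$ at the follower's response, assuming the worst data within the intervals and favorable tie-breaking.

Here $\ell_\infty$ ambiguity does not help. The proof adapts the fractionality penalty of [2].

**Theorem 6.** *Let $a=0$ and $p=\infty$. Fix any $\beta$ and $\varepsilon$, and any rational follower parameters with $\tau_f:=\varepsilon_f/(1-\alpha_f)<1$. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no constant ratio is attainable for [DRI-SP].*

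*Proof.* Give the leader the single sample $\mathbf 1$, so that $\Phi(y)=\mathbf 1^\top y$. Give the follower the single sample $\tau_f\mathbf 1+\frac15(1-\tau_f)g$, where $g\in[0,5]^n$. By Lemma 1 applied to $-y$, the follower maximizes a positive multiple of $g^\top y$.

Let $\varphi(\xi,\zeta)$ be a 3-CNF formula with $J$ variables, $M$ of them in $\xi$, and let $j(\ell)$ be the variable of the literal $\ell$. Take $X=\{0,1\}^M$ and a positive integer $U$. The follower has nonnegative variables $q_\ell,d_j,w,o$, subject to

$$q_\ell+q_{\neg\ell}=1,\qquad q_{\xi_j}=x_j,\qquad d_{j(\ell)}\le q_\ell,\qquad w\le1,\qquad o=Uw,$$

$$w\le\textstyle\sum_{\ell\in C}(q_\ell-d_{j(\ell)})\quad\text{for every clause }C.$$

The entries of $g$ are $4$ for each $d_j$, $1$ for $w$, and $0$ for $o$. The entries for the $q_\ell$ are only known to lie in $[0,5]$.

Raising $d_j$ by $\Delta$ gains $4\Delta$ and costs at most $3\Delta$ through $w$. Hence every optimal response has $d_{j(\ell)}=\min\{q_\ell,q_{\neg\ell}\}$.

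If $\varphi(x,\cdot)$ is unsatisfiable, rounding $q$ falsifies some clause. All its literals have $q_\ell=d_{j(\ell)}$, so $w=0$ and $\Phi(y)\le2J$ for every admissible $g$.

If $\varphi(x,\cdot)$ is satisfiable, give weight $5$ to the true literals of a satisfying assignment and weight $0$ to the others. Each variable then contributes at most $5$ to $g^\top y$. The optimum is $5J+1$, and it requires $w=1$. Thus $\Phi(y)\ge U$ at every optimal response.

Take $U>2J\rho$. An algorithm with ratio $\rho$ must return an $x$ that makes $\varphi(x,\cdot)$ unsatisfiable whenever one exists. One more oracle call checks this and so decides a $\Sigma_2^p$-complete problem. ∎

## 6. Conclusion

Whether ambiguity aversion simplifies pessimistic interdiction depends on the transport norm. An $\ell_\infty$ ball gives every follower decision a risk comparable to its total size, so polynomially many scenarios approximate all decisions. For finite $p$, the transport budget can be concentrated on a small fraction of the coordinates. This creates a convex maximization problem for which no method beats the data-free ratio.

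Two questions remain open. Our hard instances use follower constraints with mixed signs, and the thresholds may be smaller for packing or network-flow followers. Also, Theorem 4 concerns scenario-based master problems, so other MILP formulations might achieve a smaller exponent.
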